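\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\btil}{\widetilde{\beta}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Asymptotic Normality for Sequential Excursion Effects: A Short Proof Without Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential excursion effects describe how a short run of treatment opportunities changes a later outcome. Inference for them rests on the main theorem of Loewinger, Levis and Pereira (2024), which asserts that an inverse probability-weighted estimator is asymptotically normal. The original proof cites a theorem on Donsker classes, and the standard alternative for a nonconvex loss with this little smoothness uses chaining and peeling. In this note we 1) replace that machinery by one elementary inequality, proved in a few lines, 2) deduce the limit law from the ordinary central limit theorem, with no Donsker condition and no separate rate argument, and 3) identify three qualifications that the published statement leaves implicit. For a uniquely defined estimator and a bounded weight function, the only one that remains is that derivative and expectation commute in the sandwich formula, which the original proof also needs. Counterexamples show that the theorem is false if any of the three is dropped.
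\end{abstract}

\noindent{\it Keywords:} marginal structural models, excursion effects, inverse probability weighting, M-estimation, contraction inequality

\section{Introduction}

In a closed-loop optogenetics experiment, an animal is eligible for randomized stimulation only when its behavior meets some criterion. \citet{llp}, henceforth LLP, analyze such experiments through treatment rules that respect this restriction; see also \citet{levis}. They project the mean counterfactual outcomes onto a working model and estimate the projection parameter by inverse probability weighting (IPW). Their Theorem 4.5 states that the estimator is asymptotically normal with a sandwich covariance.

LLP derive this from Theorem 5.31 of \citet{vdv}, which assumes that the estimating functions form a Donsker class. That property is not among their hypotheses, and it does not follow from them. What the hypotheses do control is the weighted squared-error loss, whose negative gradient is the estimating function. Once the tangent at the target is subtracted, the loss has a small Lipschitz constant on a small ball. We bound this remainder by replacing each subject's contribution with a random \emph{linear} function of the parameter. A linear function minus a quadratic can be maximized by completing the square, and no other uniform bound is needed.

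Read literally, the published statement is false, so no proof can avoid qualifying it. We keep all of LLP's generality: any window length, any effect modifiers, unbounded outcomes, and nonlinear, misspecified working models. We make explicit only (1) which root is meant when there are several, (2) that a derivative may be taken under an expectation, and (3) a moment condition that is automatic for bounded weight functions. We show that none of these can be omitted.

Section~\ref{sec:prelim} fixes notation and compares the available proofs. Section~\ref{sec:estimands} recalls the target parameter, Section~\ref{sec:est} states the results, and Section~\ref{sec:disc} comments on their scope. The complete proof is in Appendix~\ref{app:proofs}. The counterexamples, which the proof does not use, are in Appendix~\ref{app:ex}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Design}

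\paragraph{Notation}
We observe $n$ independent copies of $Z=(X_t,A_t,Y_t)_{t=1}^T$, where $T$ is fixed and the components are covariates, a binary treatment and an outcome. The history $H_t$ consists of $X_t$ and everything observed at earlier timepoints. For a function $f$ of $Z$, we write $\PP f$ for its integral over $Z$ and $\Pn f$ for its sample mean. The Euclidean norm is $|\cdot|$.

\paragraph{Design}
The treatment probabilities $\pi_t(a;H_t)=\PP[A_t=a\mid H_t]$ are known. Treatment is available when $I_t=\mathbf 1\{\pi_t(1;H_t)>0\}$ equals one. Two rules are considered at each timepoint: never treat, $d_t(H_t)=0$, and treat when available, $d_t(H_t)=I_t$.

\subsection{Background and Relevant Literature}

Identification under sequential randomization goes back to \citet{robins}. \citet{murphy} developed weighted estimators for dynamic regimes, and \citet{neugebauer} introduced history-restricted marginal structural models. Our identification step is the usual weighting argument from this literature.

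For the limit law, elementary proofs are known under additional structure. The Taylor argument of \citet{cramer} needs control of the derivative of the estimating function throughout a neighborhood of the target, and the argument of \citet{hjort} needs a convex loss. LLP assume neither. The approach of \citet{huber}, on which their proof rests, needs stochastic equicontinuity of the estimating functions.

The closest earlier work that applies at LLP's level of smoothness is \citet{pollard} and Theorem 5.23 of \citet{vdv}. The proof of the latter bounds bracketing numbers and obtains a maximal inequality by chaining. It then derives the $\sqrt n$ rate by peeling the parameter space into shells, and finally proves tightness of a rescaled empirical process. The recent account of \citet[Section 12.2]{sen} likewise relies on a Donsker theorem for changing classes. We keep Pollard's closing comparison with the minimizer of a quadratic, and replace all four of those steps by Lemma~\ref{lem:key}.

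The ingredients of that lemma come from learning theory. Replacing one summand at a time is the proof of the contraction inequality given by \citet{meir}, in the vector form due to \citet{maurer}. Localizing by subtracting a quadratic is the offset device of \citet{liang}. \citet{kanade} combine contraction and offsets to bound excess risk, and a bound of similar shape to ours, obtained by peeling, is Lemma 4.1 of \citet{kim}. Our contribution is to apply these devices to the first-order remainder of the loss, where they give the rate and the limit law together.

\section{Estimands}\label{sec:estimands}

Fix a window length $\Gamma$. Let $k=(t,\boldsymbol d)$ range over the finitely many pairs under study, where $\Gamma\le t\le T$ and $\boldsymbol d=(d_{t-\Gamma+1},\dots,d_t)$ is a sequence of rules. We call $\{t-\Gamma+1,\dots,t\}$ the window of $k$. Write $Y_k=Y_t$, and let $Y_k^*=Y_t(\boldsymbol d)$ be the outcome that would occur if treatment followed the design before the window and $\boldsymbol d$ within it. Let $V_k\subseteq H_{t-\Gamma+1}$ be the effect modifiers.

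Given a weight function $h_k=h(t,\boldsymbol d,V_k)\ge0$ and a working model $m_k(\beta)=m(t,\boldsymbol d,V_k;\beta)$, the target is
\begin{equation}\label{eq:target}
\beta_0=\operatorname*{arg\,min}_{\beta\in\mathbb R^q}L(\beta),
\qquad
L(\beta)=\frac12\sum_k\E\big[h_k\{Y_k^*-m_k(\beta)\}^2\big].
\end{equation}
The working model need not be correct.

\section{Identification and Estimation}\label{sec:est}

We state LLP's three causal assumptions in the form in which their identification argument uses them. Each is required for every $k$.

\begin{assumption}\label{ass:cons}
Consistency: $Y_k^*=Y_k$ if $A_j=d_j(H_j)$ for all $j$ in the window.
\end{assumption}

\begin{assumption}\label{ass:pos}
Positivity: $\pi_j(d_j(H_j);H_j)\ge\epsilon>0$ almost surely, for each $j$ in the window.
\end{assumption}

\begin{assumption}\label{ass:rand}
Sequential randomization: $A_j\indep Y_k^*\mid H_j$, for each $j$ in the window.
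\end{assumption}

Define the inverse probability weights and the observable loss by
\[
W_k=\prod_{j=t-\Gamma+1}^t\frac{\mathbf 1\{A_j=d_j(H_j)\}}{\pi_j(d_j(H_j);H_j)},
\qquad
\ell_\beta=\frac12\sum_kh_kW_k\{Y_k-m_k(\beta)\}^2 .
\]

\begin{proposition}\label{prop:ident}
Under Assumptions~\ref{ass:cons}--\ref{ass:rand}, $\PP\ell_\beta=L(\beta)$ for every $\beta$.
\end{proposition}

With $M_k=\nabla_\beta m_k$, LLP's estimating function is
\[
\phi_\beta=\sum_kh_kW_kM_k(\beta)\{Y_k-m_k(\beta)\}=-\nabla_\beta\ell_\beta ,
\]
and their estimator $\bhat$ solves $\Pn\phi_\beta=0$. Put $\boldsymbol A(\beta)=\PP(\phi_\beta\phi_\beta^\top)$ and $\boldsymbol B(\beta)=\PP(\nabla_\beta\phi_\beta)$. In the following theorem, conditions (i)--(iv) and the conclusion are LLP's, and (a)--(c) are the qualifications.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:cons}--\ref{ass:rand} hold, and suppose that
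\begin{enumerate}
\item[(i)] $L$ has a unique minimizer $\beta_0$;
\item[(ii)] each $m_k$ is differentiable near $\beta_0$, and $M_k(\beta)\to M_k(\beta_0)$ as $\beta\to\beta_0$, uniformly in $V_k$;
\item[(iii)] for $\beta$ near $\beta_0$, the matrices $\boldsymbol A(\beta)$ and $\boldsymbol B(\beta)$ are finite and $\boldsymbol B(\beta)$ is invertible;
\item[(iv)] $\bhat\overset p\to\beta_0$.
\end{enumerate}
Suppose also that
\begin{enumerate}
\item[(a)] with probability tending to one, no root of $\Pn\phi_\beta$ in some fixed neighborhood of $\beta_0$ has smaller loss $\Pn\ell_\beta$ than $\bhat$ (automatic if the root is unique);
\item[(b)] $\boldsymbol B(\beta_0)$ is the derivative of $\beta\mapsto\PP\phi_\beta$ at $\beta_0$;
\item[(c)] $|\phi_\beta|\le F$ for all $\beta$ near $\beta_0$, where $\PP F^2<\infty$ (automatic if $h$ is bounded).
\end{enumerate}
Then
\[
\sqrt n(\bhat-\beta_0)\overset d\to
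\mathcal N\big(0,\ \boldsymbol B(\beta_0)^{-1}\boldsymbol A(\beta_0)\boldsymbol B(\beta_0)^{-1}\big).
\]
\end{theorem}

LLP speak of \emph{the} solution of the estimating equation, and (a) is weaker than uniqueness of that solution. It also holds for the weighted least squares fit, however many roots there are. Condition (b) is needed in the original proof too, since the theorem cited there expresses the covariance through the derivative of $\PP\phi_\beta$. Our proof uses $\boldsymbol B(\beta_0)$ only as this derivative, so one may instead take (b) as its definition. Condition (c) is a restriction only for unbounded $h$. For bounded $h$ we derive it from (i)--(iii), without bounding the outcomes or the model.

All three conditions are automatic for working models linear in $\beta$. In that case $\phi_\beta$ is affine in $\beta$, which gives (b), and gives (c) with $F$ the maximum of $|\phi_\beta|$ over the vertices of a small cube around $\beta_0$. The slope of $\Pn\phi_\beta$ converges to the invertible matrix $\boldsymbol B(\beta_0)$, which gives (a).

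The proof rests on the following inequality, which holds for every $n$.

\begin{lemma}\label{lem:key}
Let $U\subset\mathbb R^q$ be a closed ball centered at $0$. Let $f_u$, $u\in U$, be measurable real functions of $Z$ with $f_0=0$ and $|f_u-f_v|\le K|u-v|$, where $\PP K^2<\infty$. Then for every $\eta>0$,
\[
\PP\Big[\,|(\Pn-\PP)f_u|>\eta\big(|u|^2+n^{-1}\big)\text{ for some }u\in U\Big]
\le\frac{4q\,\PP K^2}{\eta^2}.
\]
\end{lemma}

We apply it to the loss minus its tangent at $\beta_0$, for which $\PP K^2\to0$ as the ball shrinks. The bound covers all distances from $\beta_0$ at once, so consistency of $\bhat$ suffices and no preliminary rate is required.

\section{Discussion}\label{sec:disc}

Beyond calculus, the proof uses Jensen's and Markov's inequalities, dominated convergence and the central limit theorem. It never differentiates an individual estimating function. Curvature is needed only for the population loss.

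Nothing obtainable from the original argument is lost. Suppose one grants the hypotheses of the theorem LLP cite: $\PP\phi_{\beta_0}=0$, condition (b), and a Donsker class $\{\phi_\beta\}$ that is $L_2$-continuous at $\beta_0$. These give $(\Pn-\PP)(\phi_{\bhat}-\phi_{\beta_0})=o_p(n^{-1/2})$ for any consistent root, and hence
\[
0=\Pn\phi_{\beta_0}+\{\boldsymbol B(\beta_0)+o_p(1)\}(\bhat-\beta_0)+o_p(n^{-1/2}),
\]
which yields the conclusion. This is Huber's argument, and it takes the uniform control as an assumption. Appendix~\ref{ex:a} shows that such control of $\phi_\beta$ can fail under (i)--(iv), whereas Lemma~\ref{lem:key} supplies what is needed for $\ell_\beta$. For practice, this suggests comparing weighted losses whenever a solver returns several roots.

\begin{appendices}

\section{Proofs of Identification and Estimation Results}\label{app:proofs}

All suprema and minimizers below are those of continuous functions on compact sets. The suprema are therefore measurable, and the minimizers can be chosen measurably.

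\begin{proof}[Proof of Proposition~\ref{prop:ident}]
By consistency, we may replace $Y_k$ by $Y_k^*$ in $\ell_\beta$. By positivity and sequential randomization, the factor of $W_k$ indexed by $j$ has conditional mean one given $(H_j,Y_k^*)$. The earlier factors and $h_k\{Y_k^*-m_k(\beta)\}^2$ are nonnegative functions of $(H_j,Y_k^*)$. We can therefore delete the factors of $W_k$, from last to first, without changing the expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $Z'$ be a copy of $Z$ and let $N$ be standard normal in $\mathbb R^q$, with all three independent. Put
\[
D_u=f_u(Z)-f_u(Z'),\qquad \xi=\sqrt2\,\{K(Z)+K(Z')\}N .
\]
The process $D$ and the vector $\xi$ are symmetric in distribution, and $\E|\xi|^2\le8q\,\PP K^2$. Since $\E|N^\top x|\ge|x|/\sqrt2$, we have $D_u-D_v\le\E\big[|\xi^\top(u-v)|\,\big|\,Z,Z'\big]$. Thus, for any continuous $g:U\to\mathbb R$,
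\begin{align*}
\E\sup_u\{g(u)+f_u(Z)-\PP f_u\}
&\le\E\sup_u\{g(u)+D_u\}\\
&=\tfrac12\,\E\sup_{u,v}\{g(u)+g(v)+D_u-D_v\}\\
&\le\tfrac12\,\E\sup_{u,v}\{g(u)+g(v)+|\xi^\top(u-v)|\}\\
&=\E\sup_u\{g(u)+\xi^\top u\}.
\end{align*}
Both inequalities are Jensen's, and both equalities use symmetry. In the last one, the absolute value can be dropped because $u$ and $v$ may be exchanged.

Apply this to each subject in turn, conditioning on the other summands and absorbing them, together with $-n\eta|u|^2$, into $g$. With $\xi_1,\dots,\xi_n$ independent copies of $\xi$, completing the square gives
\[
\E\sup_u\big\{n(\Pn-\PP)f_u-n\eta|u|^2\big\}
\le\E\sup_u\Big\{\sum_i\xi_i^\top u-n\eta|u|^2\Big\}
\le\frac{\E|\sum_i\xi_i|^2}{4n\eta}
\le\frac{2q\,\PP K^2}{\eta}.
\]
The first supremum is nonnegative because $f_0=0$. By Markov's inequality, it exceeds $\eta$ with probability at most $2q\,\PP K^2/\eta^2$. Adding the same bound for $-f$ proves the lemma.
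\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate the parameter so that $\beta_0=0$, and put
\[
Q=-\boldsymbol B(0),\qquad R_\beta=\ell_\beta-\ell_0+\beta^\top\phi_0,\qquad \btil=Q^{-1}\Pn\phi_0 .
\]

\emph{The population loss.}
By (i), $L(0)<\infty$. By Proposition~\ref{prop:ident}, (c) and dominated convergence, $\nabla L(\beta)=-\PP\phi_\beta$ near $0$. By (b), $L$ is twice differentiable at $0$ with Hessian $Q$, which is therefore symmetric. Since $0$ is a minimizer and $Q$ is invertible, $\PP\phi_0=0$ and $Q$ is positive definite. Consequently
\[
\PP R_\beta=L(\beta)-L(0)=\tfrac12\beta^\top Q\beta+o(|\beta|^2).
\]
By the central limit theorem, $\sqrt n\,\btil$ has the asserted limit law. It remains to prove that $\bhat-\btil=o_p(n^{-1/2})$.

\emph{The empirical loss.}
Let $K_\delta$ be the Lipschitz constant of $\beta\mapsto R_\beta$ on $\{|\beta|\le\delta\}$; it is measurable because it can be computed from rational points. Since $\nabla R_\beta=\phi_0-\phi_\beta$, we have $K_\delta\le2F$ for small $\delta$, and $K_\delta\to0$ as $\delta\to0$ by (ii). Hence $\PP K_\delta^2\to0$. For any random $b_n\overset p\to0$ and any $\eta>0$, Lemma~\ref{lem:key} gives
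\[
\limsup_n\,\PP\Big[|(\Pn-\PP)R_{b_n}|>\eta\big(|b_n|^2+n^{-1}\big)\Big]\le4q\,\PP K_\delta^2/\eta^2 .
\]
Letting $\delta\to0$, and using $\Pn\phi_0=Q\btil$, we obtain
\begin{equation}\label{eq:quad}
\Pn(\ell_{b_n}-\ell_0)=-b_n^\top Q\btil+\tfrac12b_n^\top Qb_n+o_p\big(|b_n|^2+n^{-1}\big).
\end{equation}

\emph{Comparison.}
Suppose that $b_n\overset p\to0$ and that $\Pn\ell_{b_n}\le\Pn\ell_{\btil}$ with probability tending to one. Subtract \eqref{eq:quad} at $\btil=O_p(n^{-1/2})$ from \eqref{eq:quad} at $b_n$. This gives
\[
\tfrac12(b_n-\btil)^\top Q(b_n-\btil)\le o_p\big(|b_n-\btil|^2+n^{-1}\big),
\]
so $b_n-\btil=o_p(n^{-1/2})$ because $Q$ is positive definite.

Apply this first to a minimizer $b_n$ of $\Pn\ell_\beta$ over the ball $\{|\beta|\le n^{-1/4}\}$, which contains $\btil$ with probability tending to one. It follows that $b_n=O_p(n^{-1/2})$. With probability tending to one, $b_n$ is then an interior point and hence a root, and (a) gives $\Pn\ell_{\bhat}\le\Pn\ell_{b_n}\le\Pn\ell_{\btil}$. By (iv), the comparison now applies to $\bhat$ itself.
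\end{proof}

\begin{proof}[Proof that (c) is automatic for bounded $h$]
Keep $\beta_0=0$, and write $w_k=h_kW_k$ and $e_k=Y_k-m_k(0)$. By positivity, $w_k$ is bounded. Also $\sum_k\PP(w_ke_k^2)=2L(0)<\infty$, so $G=\sum_kw_k(1+|e_k|)$ is square integrable. Choose $\delta\in(0,1]$ so that, for $|\beta|\le\delta$, the matrix $\boldsymbol A(\beta)$ is finite and $|M_k(\beta)-M_k(0)|\le1$. On this ball,
\[
|\phi_\beta|\le|\phi_0|+G+\sum_kw_k\{1+|M_k(0)|\}^2 .
\]
It therefore suffices to show that $\sum_kw_kx_k^2$ is square integrable, where $x_k=u^\top M_k(0)$ and $u$ is a coordinate vector. We have $u^\top M_k(\delta u)=x_k+a_k$ and, by the mean value theorem, $m_k(\delta u)-m_k(0)=\delta(x_k+a_k')$, with $|a_k|,|a_k'|\le1$. Since $(x_k+a_k)(x_k+a_k')\ge x_k^2/2-3$,
\[
u^\top(\phi_0-\phi_{\delta u})
=\sum_kw_k\{\delta(x_k+a_k)(x_k+a_k')-a_ke_k\}
\ge\frac\delta2\sum_kw_kx_k^2-3G .
\]
The left side is square integrable by (iii), which completes the proof.
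\end{proof}

\section{Why the Qualifications Cannot Be Dropped}\label{app:ex}

Each example satisfies Assumptions~\ref{ass:cons}--\ref{ass:rand}, conditions (i)--(iv) and two of (a)--(c), yet violates the conclusion of Theorem~\ref{thm:main}.

Take $q=\Gamma=1$ and $T=2$. Let treatment never be available and use only the never-treat rule, so that $W_k=1$ and the causal assumptions hold trivially. Let $V$ be a baseline covariate, and let $Y_1$ be a uniform random sign independent of $(V,Y_2)$. At $t=1$ use the model $\beta$ with weight one. At $t=2$ use a model $g(V;\beta)$, smooth in $\beta$, with weight $h(V)$. With primes denoting derivatives in $\beta$,
\[
\phi_\beta=Y_1-\beta+h\,g'\,(Y_2-g).
\]
In every example $\beta_0=0$, $\boldsymbol A(0)=1$ and $\boldsymbol B(0)=-1$, so the asserted limit is $\mathcal N(0,1)$.

In the first and third examples, $Y_2$ is a uniform random sign independent of $V$, and $g(V;0)=0$. Then
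\begin{equation}\label{eq:ex}
\begin{gathered}
L(\beta)-L(0)=\tfrac12\beta^2+\tfrac12\PP(hg^2),\qquad
\PP\phi_\beta=-\beta-\PP(hgg'),\\
\boldsymbol B(\beta)=-1-\PP\{h(g'^2+gg'')\}.
\end{gathered}
\end{equation}
Both use a smooth function $\psi$, compactly supported in $(0,1)$, with $\psi(1/4)=1$, $\psi(1/2)=0$ and $\psi'(1/2)=1$.

\subsection{An Arbitrary Consistent Root}\label{ex:a}

Let $h=1$ and $V=(J,\sigma_1,\sigma_2,\dots)$, with independent components. Here $\PP[J=j]=2^{-j}$ for $j\ge1$, and the $\sigma_r$ are uniform signs; $V$ can be encoded as one real covariate. Put $n_j=2^{12j}$, and split $[8^{-j},2\cdot8^{-j}]$ into $3^{n_{j+1}}$ cells of equal length $l_j$. When $J=j$, let $g$ vanish outside this interval. On its $r$th cell, with left endpoint $x$, set
\[
g(V;\beta)=2^{-j}\sigma_r\,l_j\,\psi\{(\beta-x)/l_j\}.
\]
On the $j$th interval, $g'=O(2^{-j})$, $gg'=O(4^{-j}\beta)$ and $gg''=O(4^{-j})$, uniformly in $V$. By \eqref{eq:ex}, conditions (i)--(iii), (b) and (c) hold.

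Given $n$, choose $j$ with $n_j\le n<n_{j+1}$. With probability at least $1-(1-2^{-n})^{3^n}\to1$, some cell $r$ of the $j$th interval has $\sigma_r=Y_2$ for all $n$ subjects. At the midpoint of that cell,
\[
\Pn\phi_\beta=\Pn Y_1-\beta+2^{-j}\,\Pn\mathbf 1\{J=j\}=4^{-j}\{1+o_p(1)\}.
\]
At $\beta=2\cdot8^{-j}$, we have instead $\Pn\phi_\beta=\Pn Y_1-\beta=-\beta\{1+o_p(1)\}$. So with probability tending to one the $j$th interval contains a root, and we let $\bhat$ be the smallest one there. This root is consistent, but $\sqrt n\,\bhat\ge8^j\to\infty$.

\subsection{Failure to Differentiate Under the Expectation}

Let $h=1$, $Y_2=0$ and $\tau(x)=\tanh^3x$. With $V$ uniform on $(0,1)$, set
\[
g(V;\beta)=\Big\{1+2\int_0^\beta V\tau(b/V^2)\,db\Big\}^{1/2},
\qquad\text{so that}\qquad
\phi_\beta=Y_1-\beta-V\tau(\beta/V^2).
\]
Since $g\ge1=g(V;0)$, condition (i) holds. Since $|g'|\le\min(V,|\beta|/V)\le|\beta|^{1/2}$, so does (ii). The derivative $\phi_\beta'=-1-\tau'(\beta/V^2)/V$ is at most $-1$, is bounded in $V$ for each $\beta$, and equals $-1$ at $\beta=0$. This gives (iii) and uniqueness of the root, hence (a). Also $|\bhat|\le|\Pn Y_1|$, which gives (iv), and (c) is clear. However, substituting $x=|\beta|/v^2$ in the integral over $V$ gives
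\[
\PP\phi_\beta=-\beta-\frac\beta2\int_{|\beta|}^\infty\frac{\tau(x)}{x^2}\,dx .
\]
Its derivative at $0$ is $-(1+c)$, where $c=\frac12\int_0^\infty\tau(x)x^{-2}\,dx\in(0,\infty)$. The proof of Theorem~\ref{thm:main} applies with $Q=1+c$, and the limiting variance is $(1+c)^{-2}\ne1$.

\subsection{A Heavy-Tailed Weight Function}

Let $V=J$ be as in Appendix~\ref{ex:a}, put $s_j=2^{-j/4}$, and set
\[
h(j)=2^j/j^2,\qquad g(j;\beta)=(s_j/j)\,\psi(\beta/s_j-1).
\]
Then $\PP h<\infty$. At a given $\beta$, only indices with $s_j<\beta<2s_j$ contribute to $g$ and its derivatives. There are at most four of them, and they tend to infinity as $\beta\downarrow0$. For these indices, $g'=O(j^{-1})$, $gg'=O(j^{-2}\beta)$ and $gg''=O(j^{-2})$. By \eqref{eq:ex}, conditions (i)--(iii) and (b) hold.

Let $\bhat$ be a global minimizer of
\[
\Pn(\ell_\beta-\ell_0)=\tfrac12\beta^2-\beta\,\Pn Y_1+\Pn\{h(g^2/2-Y_2g)\},
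\]
so that (a) holds. Since $g$ is bounded and $\PP h<\infty$, truncating $J$ shows that the last term converges to its nonnegative mean uniformly in $\beta$. This gives (iv).

Now take $n=2^j$. With probability tending to $e^{-8}/2$, exactly one subject has $J\ge j-2$, and that subject has $J=j$ and $Y_2=1$. On this event, the value of $\Pn(\ell_\beta-\ell_0)$ at $\beta=5s_j/4$ is $-j^{-3}n^{-1/4}+O_p(n^{-1/2})$. For any fixed $C$, its values on $|\beta|\le Cn^{-1/2}$ are uniformly $O_p(n^{-1/2})$, because $g'$ is bounded and $g(V;0)=0$. Along this subsequence, therefore, $\liminf\PP[\sqrt n|\bhat|>C]\ge e^{-8}/2$ for every $C$, and $\sqrt n\,\bhat$ is not tight.

\end{appendices}

\end{document}
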